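\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Moment Majorization for\\ Haar-Rotated Random Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Heilman's moment majorization principle. The principle concerns a normalized multilinear polynomial with $n\times n$ matrix coefficients and influences at most $\tau$. The coefficients are padded with zeros to size $p\times p$, and the inputs are independent Haar-rotated random matrices with identity second moment and bounded $2K^{th}$ moment. By expanding the $2K^{th}$ moment of the polynomial, we show that it is close to the normalized trace of the $K^{th}$ power of one deterministic matrix. Majorization by the Boolean moment is then Jensen's inequality.

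The error is $O(\tau+1/p)$, with a constant that depends on $n$, $K$, the degree and the moment bound, but not on the number of variables. Operator norm majorization follows from the case $K=2$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The moment majorization theorem}\label{sec:setting}

A function from $\{-1,1\}^m$ to the $n\times n$ complex matrices extends, through its Fourier expansion, to a noncommutative multilinear polynomial
$$Q(X_1,\ldots,X_m)=\sum_{S\subseteq\{1,\ldots,m\}}\Qh(S)\prod_{i\in S}X_i,$$
where the factors of each monomial are listed by increasing index. Throughout, $Q$ has degree $d\geq1$. Write $|A|=(AA^*)^{1/2}$, and set
$$\Inf_iQ=\sum_{S\ni i}\Tr|\Qh(S)|^2,\qquad \tau=\max_{1\leq i\leq m}\Inf_iQ.$$

Heilman \cite{Hei} observed that the moments of $Q$ at random matrices need not be bounded by its moments at random signs. His majorization principle restores the inequality, up to a small error, by enlarging the matrices and rotating the inputs. Let $p$ be a positive multiple of $n$. Let $Q^\iota$ be the polynomial with the $p\times p$ coefficients $\iota(\Qh(S))$, where $\iota(A)=\left(\begin{smallmatrix}A&0\\0&0\end{smallmatrix}\right)$. The inputs are
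$$Z_i=(G_i\otimes I_{p/n})H_i,\qquad 1\leq i\leq m.$$
Here each $G_i$ is an $n\times n$ random matrix with $\E G_iG_i^*=I$, each $H_i$ is a $p\times p$ Haar unitary, and these $2m$ matrices are independent. Let $b_1,\ldots,b_m$ be independent uniform signs. We abbreviate $Q(b_1,\ldots,b_m)$ to $Q\{b_i\}$, and likewise for other inputs. The symbol $\|\cdot\|$ stands for the operator norm. These conventions hold in every statement below.

\begin{theorem}[\textbf{Moment Majorization}]\label{thm:main}
Let $K\geq2$ be an integer and let $c_K\geq1$ satisfy $\|\E(G_iG_i^*)^K\|\leq c_K$ for all $i$. Suppose $\E\frac1n\Tr|Q\{b_i\}|^2\leq1$. Then
$$\E\frac1n\Tr|Q^\iota\{Z_i\}|^{2K}\leq\E\frac1n\Tr|Q\{b_i\}|^{2K}+\eps_K,$$
where
\begin{equation}\label{eq:eps}
\eps_K=(2K-1)^{dK}n^{K-2}\left(2\binom{2K}{4}d\,c_K^d\,\tau+\frac np\right).
\end{equation}
In particular, the error for the fourth moment is $\eps_2\leq(18c_2)^d\tau+9^dn/p$.
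\end{theorem}

\begin{theorem}[\textbf{Operator Norm Majorization}]\label{thm:norm}
Let $c_2\geq1$ satisfy $\|\E(G_iG_i^*)^2\|\leq c_2$ for all $i$. Suppose $\|Q(\sigma)\|\leq1$ for every $\sigma\in\{-1,1\}^m$. Then
$$\E\frac1n\Tr\big(\max(0,|Q^\iota\{Z_i\}|-1)\big)^2\leq\eps_2.$$
\end{theorem}

\begin{remark}
These statements contain the fourth moment theorem \cite[Theorem 1.1]{Hei}, its extension to all even moments \cite[Theorem 3.9]{Hei}, and the operator norm theorem \cite[Theorem 1.4]{Hei}, constants included; see Remark \ref{rk:constants}. The powers $\tau^{1/4}$ and $\tau^{1/6}$ there become $\tau$, the power $p^{-1/2}$ becomes $p^{-1}$, and the dependence on $m$ disappears. The assumption $\E G_i=0$ is not needed.
\end{remark}

Here is the idea of the proof. Up to padding, $|Q^\iota\{Z_i\}|^2$ and $|Q\{b_i\}|^2$ have the same mean,
$$\Sigma=\sum_S\Qh(S)\Qh(S)^*.$$
The first of these two random matrices is almost constant. Indeed, the rotations make the rows of distinct monomials almost orthogonal, and small influences make the remaining terms average out. By Jensen's inequality, a constant has the smallest moments among positive random matrices with a given mean. So there is no need to pass from one ensemble to the other. We expand one trace and sort its terms according to how often each variable occurs.

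\subsection{Related work}

Moment majorization first appeared in a preprint of Heilman and Vidick \cite{HV16}, with inputs $\iota(G_i)H_i$. We treat the revised formulation \cite{Hei} and use its numbering. The argument there follows the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO10}. It consists of a matrix hypercontractive inequality, an extension of it to mixed inputs, a Lindeberg replacement based on third order Taylor expansions of trace functions, and a truncation or smoothing of the test function. From all this we keep only Bonami's classical inequality for real polynomials in signs \cite{Bon70}, which serves to count terms and whose short proof is recalled below. In particular we avoid the principle for increasing test functions \cite[Theorem 3.5]{Hei}, which does not hold as stated (Example \ref{ex:sum}).

Sorting terms by the multiplicities of their indices is the classical method of moments; see \cite{Wig55} for random matrices and \cite{dJ90} for multilinear forms. Moment comparisons for low-influence polynomials were proved by replacement arguments in \cite[Lemma 4.3]{NPR10} for independent variables and in \cite[Theorem 1.3]{DN14} for free variables. It is also known that a large rotationally invariant matrix, placed between matrices of fixed rank, acts asymptotically as a scalar \cite{Shl18,CHS18}. We use an elementary instance of this phenomenon, which needs only the second moments of Haar measure.

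\section{Definitions and background}

\subsection{Matrices}

Let $\|A\|_2=(\Tr AA^*)^{1/2}$, for $A$ square or rectangular. This norm is unitarily invariant and submultiplicative. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:trace}
|\Tr(A_1\cdots A_r)|\leq\|A_1\|_2\cdots\|A_r\|_2,\qquad r\geq2.
\end{equation}

Let $\psi\colon[0,\infty)\to\R$ be convex, $N$ positive semidefinite and $v$ a unit vector. Expanding $v$ in an eigenbasis of $N$ gives
\begin{equation}\label{eq:peierls}
\psi(v^*Nv)\leq v^*\psi(N)v.
\end{equation}
If $N$ is random and takes finitely many values, it follows that $\psi(v^*(\E N)v)\leq\E\,v^*\psi(N)v$. Summing over an orthonormal eigenbasis of $\E N$ yields the standard trace form of Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Tr\psi(\E N)\leq\E\Tr\psi(N).
\end{equation}

\subsection{Bounds on random monomials}

Let $J=(I_n\ \ 0)$, an $n\times p$ matrix, so that $\iota(A)=J^*AJ$ and $JJ^*=I_n$. Define
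$$a_S=\|\Qh(S)\|_2,\qquad Y_S=\Qh(S)J\prod_{i\in S}Z_i,\qquad M=\sum_{S,T}Y_SY_T^*.$$
Then $M$ is an $n\times n$ positive semidefinite matrix, and
\begin{equation}\label{eq:M}
|Q^\iota\{Z_i\}|^2=\iota(M),\qquad \E|Q\{b_i\}|^2=\Sigma.
\end{equation}
The normalization in Theorem \ref{thm:main} therefore reads $\sum_Sa_S^2=\Tr\Sigma\leq n$.

\begin{lemma}\label{lem:monomial}
Let $K\geq2$ and $c_K\geq1$ satisfy $\|\E(G_iG_i^*)^K\|\leq c_K$ for all $i$.
\begin{itemize}
\item[(a)] For every $S$, $\E\|Y_S\|_2^{2K}\leq c_K^d\,a_S^{2K}$.
\item[(b)] The entries of $Z_i$ and their conjugates have the same joint second moments as those of $H_i$.
\item[(c)] If $Z_i=H_i$ for all $i$, then $Y_SY_S^*=|\Qh(S)|^2$, and $\E\|Y_SY_T^*\|_2^2=a_S^2a_T^2/p$ for $S\neq T$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix an $n\times p$ matrix $B$ with $\|B\|_2=1$. Diagonalize $Z_iZ_i^*=G_iG_i^*\otimes I$ as $\sum_r\lambda_ru_ru_r^*$. The weights $\|Bu_r\|_2^2$ sum to $1$, so
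$$\|BZ_i\|_2^{2K}=\Big(\sum_r\lambda_r\|Bu_r\|_2^2\Big)^K\leq\sum_r\lambda_r^K\|Bu_r\|_2^2=\Tr\big(B(Z_iZ_i^*)^KB^*\big).$$
By homogeneity, $\E\|BZ_i\|_2^{2K}\leq c_K\|B\|_2^{2K}$ for every fixed $B$. Apply this conditionally to each factor $Z_i$ of $Y_S$, from right to left.

(b) For a fixed $A$, the matrix $\E H_iAH_i^*$ commutes with every unitary and has trace $\Tr A$. Hence
\begin{equation}\label{eq:haar}
\E H_iAH_i^*=p^{-1}(\Tr A)I.
\end{equation}
Since $\E G_iG_i^*=I$, the same identity holds for $Z_i$. Letting $A$ range over the matrix units, we see that the product of an entry and a conjugated entry has the same mean for $Z_i$ as for $H_i$. A product of two entries has mean zero in both cases, because both laws are invariant under multiplication by $\sqrt{-1}$.

(c) The first claim holds because the $H_i$ are unitary. For the second, we may take adjoints and assume that some $i$ lies in $S\setminus T$. Then $Y_SY_T^*=UH_iV$, where $(U,V)$ is independent of $H_i$, $\|U\|_2=a_S$ and $\|V\|_2=a_T$. Now use \eqref{eq:haar} with $A=VV^*$.
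\end{proof}

\section{The Majorization Principle}

\subsection{A counting inequality}

Let $\bS=(S_1,T_1,\ldots,S_K,T_K)$ be a list of $2K$ subsets of $\{1,\ldots,m\}$. Its \emph{weight} is $w(\bS)=\prod_{j=1}^Ka_{S_j}a_{T_j}$. The \emph{multiplicity} of an index $i$ is the number of positions in the list whose set contains $i$. Call $\bS$ \emph{even} if all multiplicities are even, and \emph{heavy} if it is even and some multiplicity is at least $4$. Put $\kappa=(2K-1)^{dK}$.

Bonami's inequality (\cite{Bon70}, \cite[Theorem 9.21]{OD14}) says that a real polynomial $f=\sum_S\alpha_S\prod_{i\in S}b_i$ of degree at most $d$ satisfies
\begin{equation}\label{eq:bonami}
\E f^{2K}\leq\kappa\,(\E f^2)^K.
\end{equation}
For completeness, here is the usual proof. Write $f=g+b_mh$ with $g,h$ free of $b_m$. Since $\binom{2K}{2\ell}/\binom K\ell=\prod_{j=1}^\ell\frac{2K-2j+1}{2j-1}\leq(2K-1)^\ell$, H\"older's inequality gives
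$$\E f^{2K}=\sum_{\ell=0}^K\binom{2K}{2\ell}\E g^{2K-2\ell}h^{2\ell}\leq\big(\|g\|_{L_{2K}}^2+(2K-1)\|h\|_{L_{2K}}^2\big)^K.$$
Induction on $m$ gives $\|f\|_{L_{2K}}^2\leq\sum_S(2K-1)^{|S|}\alpha_S^2$, and \eqref{eq:bonami} follows.

\begin{lemma}\label{lem:count}
If $K\geq2$ and $\sum_Sa_S^2\leq n$, then
$$\sum_{\bS\ \mathrm{even}}w(\bS)\leq\kappa n^K,\qquad\sum_{\bS\ \mathrm{heavy}}w(\bS)\leq\binom{2K}4\kappa\,d\,\tau\,n^{K-1}.$$
\end{lemma}

\begin{proof}
Let $f=\sum_Sa_S\prod_{j\in S}b_j$, and let $f_i$ be the part of this sum with $S\ni i$. The first sum in the lemma equals $\E f^{2K}$, so \eqref{eq:bonami} applies. The even lists that contain $i$ in four prescribed positions have total weight $\E f_i^4f^{2K-4}$. By H\"older's inequality and \eqref{eq:bonami}, this is at most $\kappa(\Inf_iQ)^2n^{K-2}$. Sum over $i$ and over the choices of positions, using $\sum_i(\Inf_iQ)^2\leq\tau\sum_S|S|a_S^2\leq\tau dn$.
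\end{proof}

\subsection{Even moments}

\begin{theorem}[\textbf{Two-Sided Moment Estimate}]\label{thm:two}
Under the hypotheses of Theorem \ref{thm:main},
$$\big|\E\Tr M^K-\Tr\Sigma^K\big|\leq n\eps_K.$$
\end{theorem}

\begin{proof}
We have $\E\Tr M^K=\sum_{\bS}t(\bS)$ and $\Tr\Sigma^K=\sum_{\bS}t_0(\bS)$, where
$$t(\bS)=\E\Tr\prod_{j=1}^KY_{S_j}Y_{T_j}^*,\qquad t_0(\bS)=\Tr\prod_{j=1}^K\big(1_{S_j=T_j}|\Qh(S_j)|^2\big).$$
We compare the two sums term by term.

\emph{Case 1: some index $i$ has odd multiplicity.} Replacing $H_i$ by $-H_i$ shows that $t(\bS)=0$. Some $S_j$ differs from $T_j$, so $t_0(\bS)=0$ as well.

\emph{Case 2: $\bS$ is heavy.} By \eqref{eq:trace}, H\"older's inequality and Lemma \ref{lem:monomial}(a), $|t(\bS)|\leq c_K^dw(\bS)$. By \eqref{eq:trace}, $|t_0(\bS)|\leq w(\bS)$. Thus $|t(\bS)-t_0(\bS)|\leq2c_K^dw(\bS)$.

\emph{Case 3: every multiplicity is $0$ or $2$.} Written out in matrix entries, $t(\bS)$ involves only second moments of the independent matrices $Z_i$. By Lemma \ref{lem:monomial}(b), we may compute it with $Z_i=H_i$ for all $i$. If $S_j=T_j$ for every $j$, then $t(\bS)=t_0(\bS)$ by Lemma \ref{lem:monomial}(c). Otherwise $t_0(\bS)=0$, and for some $j$ there is an index in exactly one of $S_j,T_j$. This index occurs exactly once more, so $S_k\neq T_k$ for some $k\neq j$. Since now $\|Y_S\|_2=a_S$ for every $S$, \eqref{eq:trace} gives
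$$|t(\bS)|\leq\E\Big(\|Y_{S_j}Y_{T_j}^*\|_2\,\|Y_{S_k}Y_{T_k}^*\|_2\Big)\prod_{\ell\neq j,k}a_{S_\ell}a_{T_\ell}\leq\frac{w(\bS)}p,$$
where the last step is the Cauchy--Schwarz inequality with Lemma \ref{lem:monomial}(c).

Adding up the three cases and applying Lemma \ref{lem:count},
\[
\big|\E\Tr M^K-\Tr\Sigma^K\big|\leq2c_K^d\sum_{\bS\ \mathrm{heavy}}w(\bS)+\frac1p\sum_{\bS\ \mathrm{even}}w(\bS)\leq n\eps_K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:M}, Theorem \ref{thm:two}, and \eqref{eq:jensen} with $\psi(x)=x^K$,
$$\E\Tr|Q^\iota\{Z_i\}|^{2K}=\E\Tr M^K\leq\Tr\Sigma^K+n\eps_K\leq\E\Tr|Q\{b_i\}|^{2K}+n\eps_K.$$
The bound on $\eps_2$ follows from $2d\leq2^d$.
\end{proof}

\subsection{The operator norm}

The sign change of Case 1 gives $\E Y_SY_T^*=0$ for $S\neq T$, and $\E Z_iZ_i^*=I$ gives $\E Y_SY_S^*=|\Qh(S)|^2$. Hence $\E M=\Sigma$. For $K=2$, Theorem \ref{thm:two} is therefore a variance bound:
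\begin{equation}\label{eq:var}
\E\|M-\Sigma\|_2^2=\E\Tr M^2-\Tr\Sigma^2\leq n\eps_2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
By \eqref{eq:M} we have $\Sigma\leq I$, so \eqref{eq:var} applies. Let $v_1,\ldots,v_n$ be an orthonormal eigenbasis of $M$, with eigenvalues $\mu_1,\ldots,\mu_n$. Then
$$\max(0,\sqrt{\mu_r}-1)\leq\max(0,\mu_r-1)\leq|v_r^*(M-\Sigma)v_r|.$$
The squares of the right-hand sides sum to at most $\|M-\Sigma\|_2^2$. Take expectations.
\end{proof}

\begin{remark}\label{rk:constants}
We check that the bounds of \cite{Hei} follow. The three theorems in question assume $\|Q(\sigma)\|\leq1$ for all $\sigma$, which implies $\Tr\Sigma\leq n$. Note that $0<\tau\leq n$ and $d\leq m$.

(i) We have $\eps_2\leq8(8c_2)^{4d}n^4\tau^{1/4}+9^mn\,p^{-1/2}$, which gives \cite[Theorem 1.1]{Hei}. Since $(18c_2)^d\tau\leq(8c_2)^{4d}\tau$, we also obtain the sharper bound announced in \cite[Remark 1.2]{Hei}, without its hypothesis on third moments.

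(ii) For $K\geq2$ we have $\kappa\geq3^{dK}\geq3dK$, so $2\binom{2K}4d\leq\frac43K^4d\leq\frac12K^3\kappa$. Also $n^{K-2}\tau\leq n^{2K}\tau^{1/4}$, and $\kappa n^{K-1}/p\leq\frac12\kappa^2n^{2K}\tau^{1/4}+\frac12\tau^{-1/4}p^{-2}$ by the arithmetic-geometric mean inequality. Therefore
$$\eps_K\leq K^3(2K-1)^{2dK}c_K^dn^{2K}\tau^{1/4}+\tau^{-1/4}p^{-2}.$$
This gives \cite[Theorem 3.9]{Hei}, where the last term is $O_{m,n}(p^{-1/2}K^2\tau^{-1/4})$. For $K=1$ the two moments are equal, since $\E M=\Sigma$.

(iii) The bound in \cite[Theorem 1.4]{Hei} is $(8c_2c_3)^{9d}n^{1/2}\tau^{1/6}+O_{m,n}(\tau^{-1/3}p^{-1/2})$, where $c_3\geq1$. If $\tau\leq1$, it dominates $\eps_2$ when the implied constant is $9^mn$. If $\tau>1$, it exceeds $1$, while the left side in Theorem \ref{thm:norm} is at most $\E\frac1n\Tr M\leq1$.
\end{remark}

\section{Other Test Functions}

The variance bound also handles convex Lipschitz test functions, with no smoothing. The case $\psi(x)=\max(0,x-1)$ is the subject of \cite[Theorem 3.7]{Hei}.

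\begin{cor}[\textbf{Majorization for Convex Lipschitz Test Functions}]\label{cor:convex}
Assume the hypotheses of Theorem \ref{thm:main} with $K=2$. If $\psi\colon[0,\infty)\to\R$ is convex and $L$-Lipschitz with $\psi(0)=0$, then
$$\E\frac1n\Tr\psi\big(|Q^\iota\{Z_i\}|^2\big)\leq\E\frac1n\Tr\psi\big(|Q\{b_i\}|^2\big)+L\sqrt{\eps_2}.$$
\end{cor}

\begin{proof}
Since $\psi(0)=0$, the trace on the left is $\Tr\psi(M)$. Let $v_1,\ldots,v_n$ be an orthonormal eigenbasis of $M$. By \eqref{eq:peierls} and the Cauchy--Schwarz inequality,
$$\Tr\psi(M)\leq\sum_r\psi(v_r^*\Sigma v_r)+L\sum_r|v_r^*(M-\Sigma)v_r|\leq\Tr\psi(\Sigma)+L\sqrt n\,\|M-\Sigma\|_2.$$
Take expectations, then apply \eqref{eq:jensen} to the first term and \eqref{eq:var} to the second.
\end{proof}

\begin{example}\label{ex:sum}
Let $n=1$ and $Q=(X_1+\cdots+X_m)/\sqrt m$, and let the $G_i$ be standard complex Gaussians. Then $\Sigma=1$, $\tau=1/m$ and $M=\frac1m\sum_{i,j}G_i\overline{G_j}\,(H_iH_j^*)_{11}$. Using $\E|G_i|^4=2$ and Lemma \ref{lem:monomial}(c),
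$$\E(M-1)^2=\E M^2-1=\frac1m+\frac{m-1}{mp}.$$
So both $\tau$ and $1/p$ appear with the right power in Theorem \ref{thm:two} when $K=2$.

The same example shows that monotonicity cannot replace convexity. Take $\psi(x)=1-e^{-x}$, which is increasing and has bounded derivatives. Let $p\to\infty$ and then $m\to\infty$. The error terms of \cite[Theorem 3.5]{Hei} tend to $0$, and $\E\psi(M)\to1-e^{-1}$. By the central limit theorem, however, $\E\psi(|Q\{b_i\}|^2)\to1-3^{-1/2}$, which is smaller than $1-e^{-1}$.
\end{example}

\begin{thebibliography}{MOO10}

\bibitem[Bon70]{Bon70}
Aline Bonami, \emph{\'Etude des coefficients de Fourier des fonctions de $L^p(G)$}, Ann. Inst. Fourier (Grenoble) \textbf{20} (1970), no.~2, 335--402.

\bibitem[CHS18]{CHS18}
Beno\^it Collins, Takahiro Hasebe, and Noriyoshi Sakuma, \emph{Free probability for purely discrete eigenvalues of random matrices}, J. Math. Soc. Japan \textbf{70} (2018), no.~3, 1111--1150.

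\bibitem[dJ90]{dJ90}
Peter de~Jong, \emph{A central limit theorem for generalized multilinear forms}, J. Multivariate Anal. \textbf{34} (1990), no.~2, 275--289.

\bibitem[DN14]{DN14}
Aur\'elien Deya and Ivan Nourdin, \emph{Invariance principles for homogeneous sums of free random variables}, Bernoulli \textbf{20} (2014), no.~2, 586--603.

\bibitem[Hei]{Hei}
Steven Heilman, \emph{A moment majorization principle for random matrix ensembles}, revised version of arXiv:1603.05620.

\bibitem[HV16]{HV16}
Steven Heilman and Thomas Vidick, \emph{A moment majorization principle for random matrix ensembles with applications to hardness of the noncommutative Grothendieck problem}, earlier version of arXiv:1603.05620, 2016.

\bibitem[MOO10]{MOO10}
Elchanan Mossel, Ryan O'Donnell, and Krzysztof Oleszkiewicz, \emph{Noise stability of functions with low influences: invariance and optimality}, Ann. of Math. (2) \textbf{171} (2010), no.~1, 295--341.

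\bibitem[NPR10]{NPR10}
Ivan Nourdin, Giovanni Peccati, and Gesine Reinert, \emph{Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos}, Ann. Probab. \textbf{38} (2010), no.~5, 1947--1985.

\bibitem[O'D14]{OD14}
Ryan O'Donnell, \emph{Analysis of Boolean functions}, Cambridge University Press, 2014.

\bibitem[Shl18]{Shl18}
Dimitri Shlyakhtenko, \emph{Free probability of type-B and asymptotics of finite-rank perturbations of random matrices}, Indiana Univ. Math. J. \textbf{67} (2018), no.~2, 971--991.

\bibitem[Wig55]{Wig55}
Eugene~P. Wigner, \emph{Characteristic vectors of bordered matrices with infinite dimensions}, Ann. of Math. (2) \textbf{62} (1955), 548--564.

\end{thebibliography}

\end{document}
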